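\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\DeclareMathOperator*{\opt}{opt}
\newcommand{\dfn}{\stackrel{\textnormal{def}}{=}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Note on Characterizing R\'enyi Measures by Gibbs' Inequality Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shayevitz's characterization of four R\'enyi measures in terms of Shannon measures is derived, for all orders and without support assumptions, from the nonnegativity of the Kullback-Leibler divergence and its equality case. No minimax theorem, fixed-point argument or differentiation is needed. The one identity whose optimizer has no closed form is deduced from another whose optimizer is explicit, by reweighting the input distribution. The associated two-sensor testing problem is also briefly revisited.
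\end{abstract}

\section{Introduction}
Exponents in information theory often come in two forms, one involving a R\'enyi measure and the other an optimization over Shannon measures. Guessing moments \cite{Arikan} and generalized cutoff rates \cite{Csiszar} are familiar examples. The main theorem of \cite{Shayevitz} translates between the two forms for the R\'enyi entropy $H_\alpha$, the R\'enyi divergence $D_\alpha$, the Augustin-Csisz\'ar information $I_\alpha$, and the Sibson information $K_\alpha$. It is proved there by the method of types and two applications of Sion's minimax theorem \cite{Sion}.

Part of that proof has since been simplified. The formulas for $H_\alpha$ and $D_\alpha$ are instances of the Gibbs variational principle, see \cite[Theorem 30]{ErvenHarremoes}. For $\alpha<1$, the other two then follow by exchanging two minima. For $\alpha>1$, however, a minimum must be exchanged with a maximum. In the case of $K_\alpha$ the optimal output distribution is explicit \cite{Sibson}. In the case of $I_\alpha$ it is not, and this is where the difficulty of the theorem lies. The proofs we know either invoke a minimax theorem \cite{Csiszar,Shayevitz}, or first show that the optimal output distribution solves Augustin's fixed-point equation \cite[Lemma 13]{Nakiboglu}, \cite{Verdu}. The second route takes a separate argument. The quickest is to determine the support of the minimizer and then differentiate, cf.\ \cite{MosonyiOgawa}.

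This note shows that the easy case already contains the hard one. Substituting Sibson's distribution proves the formula for $K_\alpha$, which is a maximum over input distributions. The same line proves the formula for $I_\alpha$ at the maximizing input. It remains only to observe that \emph{every} input is the unique maximizer for a suitable prior, and this is the equality case of the Gibbs principle.

Section \ref{sec:prelim} fixes notation and proves the Gibbs principle. The theorem is stated and proved in Section \ref{sec:char}. Section \ref{sec:prop} reads off some known properties from the proof, including the fixed-point equation. Section \ref{sec:hyp} treats the hypothesis testing application of \cite{Shayevitz}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Shannon Information Measures}
Alphabets are finite, logarithms are natural, and terms of zero weight are dropped from sums. We write $S(P)$ for the support of a distribution $P$, and $R\ll P$ if $S(R)\subseteq S(P)$. Let
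\[
H(P)\dfn-\sum_xP(x)\log P(x),\qquad D(R\|P)\dfn\sum_xR(x)\log\frac{R(x)}{P(x)},
\]
where the divergence is $+\infty$ unless $R\ll P$. \emph{Gibbs' inequality} states that $D(R\|P)\geq0$, with equality if and only if $R=P$.

A channel $W$ has rows $W_x=W(\cdot|x)$. Together with an input distribution $P$, it gives a joint distribution $P\circ W$ and an output distribution $PW$. Let
\[
D(V\|W|P)\dfn\sum_xP(x)D(V_x\|W_x),\qquad I(P,V)\dfn\sum_xP(x)D(V_x\|PV).
\]
Splitting the logarithm shows that for every output distribution $Q$,
\begin{equation}\label{eq:split}
\sum_xP(x)D(V_x\|Q)=I(P,V)+D(PV\|Q).
\end{equation}

\subsection{R\'enyi Information Measures}
Fix $\alpha\in(0,1)\cup(1,\infty)$ and put $s\dfn\alpha-1$. The symbol $\opt$ means $\max$ if $\alpha>1$ and $\min$ if $\alpha<1$. The four measures are
\begin{align*}
H_\alpha(P)&\dfn-\frac1s\log\sum_xP(x)^\alpha, &
D_\alpha(P_1\|P_2)&\dfn\frac1s\log\sum_{x\in S(P_1)}P_1(x)^\alpha P_2(x)^{1-\alpha},\\
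I_\alpha(P,W)&\dfn\min_Q\sum_xP(x)D_\alpha(W_x\|Q), &
K_\alpha(P,W)&\dfn\min_QD_\alpha(P\circ W\|P\times Q),
\end{align*}
where a negative power of $0$ is $+\infty$.\footnote{The two minima exist and are finite: each objective is a continuous map from the simplex to $(-\infty,+\infty]$, and is finite at the uniform distribution.}

Our only tool is the classical Gibbs variational principle. We allow infinite values, so that supports need no separate treatment later.

\begin{lemma}\label{lem}
For any distribution $P$ and any $\varphi:S(P)\to(-\infty,+\infty]$,
\begin{equation}\label{eq:gibbs}
\Lambda\dfn\frac1s\log\sum_xP(x)e^{s\varphi(x)}=\opt_{R\ll P}\left\{\sum_xR(x)\varphi(x)-\frac1sD(R\|P)\right\}.
\end{equation}
If $\Lambda<\infty$, the unique optimizer is $R^*(x)=P(x)e^{s(\varphi(x)-\Lambda)}$.
\end{lemma}
\begin{IEEEproof}
If $\Lambda<\infty$, then $R^*$ is a distribution and the expression in braces equals $\Lambda-\frac1sD(R\|R^*)$, so Gibbs' inequality applies. If $\Lambda=\infty$, then $\varphi$ is infinite somewhere on $S(P)$ when $s>0$, and everywhere on $S(P)$ when $s<0$. In both cases the right-hand side is $\infty$ too.
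\end{IEEEproof}

\section{Characterization}\label{sec:char}
\begin{theorem}[{\cite[Theorem 1]{Shayevitz}}]\label{thrm}
If $\alpha>1$, then
\begin{align}
H_\alpha(P)&=\min_R\left\{\frac{\alpha}{\alpha-1}D(R\|P)+H(R)\right\},\label{eq:H}\\
D_\alpha(P_1\|P_2)&=\max_{R\ll P_1}\left\{\frac{\alpha}{1-\alpha}D(R\|P_1)+D(R\|P_2)\right\},\label{eq:D}\\
I_\alpha(P,W)&=\max_V\left\{I(P,V)+\frac{\alpha}{1-\alpha}D(V\|W|P)\right\},\label{eq:I}\\
K_\alpha(P,W)&=\max_R\left\{I_\alpha(R,W)+\frac{1}{1-\alpha}D(R\|P)\right\}.\label{eq:K}
\end{align}
If $0<\alpha<1$, the same identities hold with $\min$ and $\max$ interchanged.
\end{theorem}

\begin{remark}
The derivation below of (\ref{eq:H}), (\ref{eq:D}) and the case $\alpha<1$ is standard \cite{ErvenHarremoes,Shayevitz}. The distribution $Q_P$ in step (a) is Sibson's \cite{Sibson}, and for the resulting expression of $K_\alpha$ as a maximum over joint distributions see \cite{Shayevitz} and \cite[Theorem 5.1]{EGI}. Reweighting the input to relate $I_\alpha$ and $K_\alpha$ is also known, see \cite{Poltyrev}, \cite[Section 3.4]{Nakiboglu} and \cite{Verdu}. What we have not found elsewhere is step (b), where uniqueness of the reweighted input takes the place of the minimax theorem or the fixed-point equation.
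\end{remark}

\begin{IEEEproof}
In (\ref{eq:H}), (\ref{eq:I}) and (\ref{eq:K}), a candidate with an infinite divergence term is never optimal, so we discard all such candidates.

Lemma \ref{lem} with $\varphi=\log P$ is (\ref{eq:H}), because $\Lambda=-H_\alpha(P)$ and $\sum R\varphi=-H(R)-D(R\|P)$. With $P=P_1$ and $\varphi=\log(P_1/P_2)$ it is (\ref{eq:D}), because $\Lambda=D_\alpha(P_1\|P_2)$ and $\sum R\varphi=D(R\|P_2)-D(R\|P_1)$.

Now fix $W$ and write
\[
F(R,Q)\dfn\sum_xR(x)D_\alpha(W_x\|Q),\qquad G(R,V)\dfn I(R,V)+\frac{\alpha}{1-\alpha}D(V\|W|R),
\]
so that $I_\alpha(R,W)=\min_QF(R,Q)$. For every $Q$,
\begin{align}
F(R,Q)&=\opt_{V:\,R\circ V\ll R\circ W}\left\{G(R,V)+D(RV\|Q)\right\},\label{eq:A}\\
D_\alpha(P\circ W\|P\times Q)&=\opt_{R\ll P}\left\{F(R,Q)-\tfrac1sD(R\|P)\right\}.\label{eq:B}
\end{align}
Here (\ref{eq:A}) is (\ref{eq:D}) applied to each row of $W$ and combined with (\ref{eq:split}), while (\ref{eq:B}) is Lemma \ref{lem} with $\varphi(x)=D_\alpha(W_x\|Q)$.

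If $\alpha<1$, minimize (\ref{eq:A}) and (\ref{eq:B}) over $Q$ and exchange the two minima. This gives (\ref{eq:I}) and (\ref{eq:K}).

Let $\alpha>1$. For all $R$ and $V$, minimizing (\ref{eq:A}) and (\ref{eq:B}) over $Q$ gives, respectively, the two inequalities
\begin{equation}\label{eq:chain}
G(R,V)-\tfrac1sD(R\|P)\;\leq\;I_\alpha(R,W)-\tfrac1sD(R\|P)\;\leq\;K_\alpha(P,W).
\end{equation}
Two steps finish the proof.

\begin{enumerate}[(a)]
\item \textit{For every $P$, some pair $(R_P,V_P)$ makes both inequalities tight.} Let
\[
Q_P(y)\propto\Big(\sum_xP(x)W(y|x)^\alpha\Big)^{1/\alpha}.
\]
Then $\varphi(x)=D_\alpha(W_x\|Q_P)$ is finite on $S(P)$. With $Q=Q_P$, let $R_P$ attain (\ref{eq:B}), and let $V_P$ attain (\ref{eq:A}) for $R=R_P$. By Lemma \ref{lem}, $R_P\circ V_P$ is supported in $S(P)\times S(Q_P)$, where
\[
R_P(x)\propto P(x)e^{s\varphi(x)},\qquad V_P(y|x)=W(y|x)^\alpha Q_P(y)^{1-\alpha}e^{-s\varphi(x)}.
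\]
Multiplying and summing over $x$ gives $R_PV_P\propto Q_P^\alpha Q_P^{1-\alpha}$, that is, $R_PV_P=Q_P$. The last term in (\ref{eq:A}) therefore vanishes, and
\[
K_\alpha(P,W)\leq D_\alpha(P\circ W\|P\times Q_P)=G(R_P,V_P)-\tfrac1sD(R_P\|P).
\]
So (\ref{eq:chain}) is tight at $(R_P,V_P)$. This proves (\ref{eq:K}), with $R_P$ as a maximizer. It also proves (\ref{eq:I}) for the input distribution $R_P$.

\item \textit{Every input distribution $R_0$ equals $R_P$ for some $P$.} Let $Q_0$ minimize $F(R_0,\cdot)$. Then $D_\alpha(W_x\|Q_0)$ is finite on $S(R_0)$, so we may define a distribution on $S(R_0)$ by
\[
P(x)\propto R_0(x)e^{-sD_\alpha(W_x\|Q_0)}.
\]
By Lemma \ref{lem}, $R_0$ is the unique maximizer in (\ref{eq:B}) for $Q=Q_0$. The objective in (\ref{eq:K}) is obtained from that in (\ref{eq:B}) by replacing $F(R,Q_0)$ with $I_\alpha(R,W)$. This increases no value and leaves the value at $R_0$ unchanged. Hence $R_0$ is also the unique maximizer in (\ref{eq:K}), and so $R_0=R_P$.
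\end{enumerate}
Thus (\ref{eq:I}) holds for every input distribution.
\end{IEEEproof}

\section{Properties Revisited}\label{sec:prop}
The following known facts were not used above, and can now be read off from the proof. Let $\alpha>1$, and let $R_0$, $Q_0$ and $P$ be as in step (b).

\begin{enumerate}[1.]
\item (\textit{Inversion}, cf.\ \cite[Section 3.4]{Nakiboglu}) $I_\alpha(R_0,W)=\min_{P'}\left\{K_\alpha(P',W)+\frac1sD(R_0\|P')\right\}$.

\qquad\textit{Proof:} The inequality $\leq$ follows from (\ref{eq:K}). Equality holds at $P'=P$, since $R_0=R_P$.

\item (\textit{Uniqueness}, \cite[Lemma 13]{Nakiboglu}) $F(R_0,Q)\geq I_\alpha(R_0,W)+D(Q_P\|Q)$ for all $Q$. In particular, the minimizer $Q_0$ is unique and equals $Q_P$.

\qquad\textit{Proof:} Put $R=R_0$ and $V=V_P$ in (\ref{eq:A}).

\item (\textit{Augustin's fixed-point equation}, \cite[Lemma 13]{Nakiboglu}) For $y\in S(Q_0)$,
\[
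Q_0(y)=\sum_xR_0(x)\,W(y|x)^\alpha Q_0(y)^{1-\alpha}e^{-sD_\alpha(W_x\|Q_0)}.
\]

\qquad\textit{Proof:} Since $R_0=R_P$ and $Q_0=Q_P$, this is the relation $Q_P=R_PV_P$ of step (a).
\end{enumerate}

\section{A Composite Hypothesis Testing Problem}\label{sec:hyp}
For completeness we also derive the application in \cite[Theorem 2]{Shayevitz}, whose equality condition needs a correction. The tools in this section are standard. For the case of unrestricted noise, see also \cite{GCG,Ramdas}.

Two sensors supply $n_1$ and $n_2$ samples, all independent, where $n=n_1+n_2$ and $n_2/n_1\to\lambda>0$. Put $\alpha=1/(1+\lambda)$. When a signal is present, the two sensors sample from unknown distributions $P_1\in\mathbf{P}_1$ and $P_2\in\mathbf{P}_2$, respectively. When it is absent, both sample from one unknown $Q\in\mathbf{Q}$. Consider sequences of tests whose false-alarm probability $p_{FA}$ tends to zero for each $Q\in\mathbf{Q}$. Let $E^*_{MD}$ be the supremum, over these, of $\inf_{P_1,P_2}\liminf_n-\frac1n\log p_{MD}$, where $p_{MD}$ is the probability of a miss. Write
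\[
L(P_1,P_2,Q)\dfn\alpha D(Q\|P_1)+(1-\alpha)D(Q\|P_2).
\]
Whenever $D_\alpha(P_1\|P_2)<\infty$, let $Q^*_{P_1,P_2}$ be the distribution proportional to $P_1^\alpha P_2^{1-\alpha}$. All infima below range over the given families.

\begin{theorem}
\begin{equation}\label{eq:E}
E^*_{MD}=\inf L(P_1,P_2,Q)\geq\frac{\lambda}{1+\lambda}\inf D_\alpha(P_1\|P_2).
\end{equation}
If the right-hand side is finite, equality holds if and only if there is a sequence of triples $(P_1,P_2,Q)$ along which $D_\alpha(P_1\|P_2)$ tends to its infimum and $D(Q\|Q^*_{P_1,P_2})$ tends to zero.
\end{theorem}
\begin{IEEEproof}
For any triple, the data processing inequality applied to the decision gives
\[
n_1D(Q\|P_1)+n_2D(Q\|P_2)\geq(1-p_{FA})\log(1/p_{MD})-\log2.
\]
Hence $E^*_{MD}\leq\inf L$.

For the reverse inequality, let $\pi_1,\pi_2$ be the empirical distributions at the sensors, and let $\varepsilon=n^{-1/3}$. Declare the signal absent if and only if some $Q\in\mathbf{Q}$ satisfies $\pi_i\geq(1-\varepsilon)Q$ pointwise for $i=1,2$. By Chebyshev's inequality, $p_{FA}\to0$ for each $Q\in\mathbf{Q}$.

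Fix $P_1,P_2$. There are at most $(n+1)^{2k}$ pairs $(\pi_1,\pi_2)$, where $k$ is the alphabet size, and each has probability at most $e^{-n_1D(\pi_1\|P_1)-n_2D(\pi_2\|P_2)}$ \cite{CK}. If a pair of positive probability causes a miss, the corresponding $Q$ satisfies $Q\ll\pi_i\ll P_i$ and $\|\pi_i-Q\|_1\leq2\varepsilon$. In particular, no such pair exists if $\inf L=\infty$. Otherwise, note that $D(\cdot\|P_i)$ is bounded and uniformly continuous on the distributions supported in $S(P_i)$. Each such pair therefore has probability at most $e^{-n(\inf L-o(1))}$, uniformly over the pairs. Summing gives $E^*_{MD}\geq\inf L$.

Finally, $L=\infty$ if $D_\alpha(P_1\|P_2)=\infty$. Otherwise, the identity in the proof of Lemma \ref{lem} reads
\[
L(P_1,P_2,Q)=(1-\alpha)D_\alpha(P_1\|P_2)+D(Q\|Q^*_{P_1,P_2}),
\]
where both sides are infinite if $Q\not\ll P_1$. This yields the inequality in (\ref{eq:E}) and its equality condition.
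\end{IEEEproof}

\begin{remark}
The condition stated in \cite{Shayevitz} is that the closure of $\mathbf{Q}$ meets the closure of the set of all $Q^*_{P_1,P_2}$. When the bound is finite this is necessary, by the condition above, Pinsker's inequality and compactness. It is not sufficient. Take distinct $P,P'$ of full support, and let $\mathbf{P}_1=\{P,P'\}$, $\mathbf{P}_2=\{P\}$ and $\mathbf{Q}=\{Q^*_{P',P}\}$. The bound in (\ref{eq:E}) is then zero, while $E^*_{MD}\geq(1-\alpha)D(Q^*_{P',P}\|P)>0$.
\end{remark}

\end{document}
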